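# A Minimization Algorithm Optimal up to a Constant Factor at All High Precisions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldstein and Price obtained global and superlinear convergence from $n+1$ exact gradients per step. An algorithm is given which keeps these conclusions while using only finite-precision values of $f$ and $\nabla f$. It applies to $C^2$ functions on $E_n$ with a compact level set containing a single, nondegenerate, stationary point.

Given a target of $P$ bits and a modulus of continuity for the Hessian, the algorithm makes $O(T(p,P))$ evaluations to more than $p$ bits, simultaneously for all $p$ above a threshold. The function $T$ is explicit. For a Lipschitz Hessian and $p<P$ it has the order

$$\min\left\{\frac Pp,\ n\left\lceil\frac{\log(P/p)}{\log(n+1)}\right\rceil\right\}.$$

For regular moduli no worse than a negative power of the logarithm, a matching lower bound is proved, even for randomized methods. One algorithm is therefore worst-case optimal for every increasing price put on precision above the threshold, up to a factor independent of $n$ and twelve bits of accuracy. Only evaluations are charged.

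---

This note determines how many gradients, and of what precision, are needed to minimize a $C^2$ function. Goldstein and Price [1] proved that a Newton method built from gradient differences converges, eventually takes unit steps, and is superlinear. Each of its steps needs $n+1$ gradients. For Lipschitz Hessians, later methods [2]–[5] reach an order of convergence $1+\Theta(\log n/n)$ per evaluation. At that rate the last $P/2$ bits of a $P$-bit answer still take on the order of $n/\log n$ evaluations, each to more than $P/2$ bits. The algorithm below needs a bounded number of such evaluations, and its count has the best possible order at the other precisions too.

Let $f$ be real-valued on $E_n$, and let $S=\{x:f(x)\le f(x^0)\}$. Assume that:

- $S$ is compact, and $f$ is $C^2$ on an open set containing $S$, with Hessian $H$;
- $S$ contains exactly one stationary point $z\neq x^0$, and $H(z)$ is positive definite.

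Then $z$ minimizes $f$. This is the setting of Remark 1 of [1]. It includes that of the theorem of [1], whose proof tacitly treats $S$ as closed and convex.

A *call* at $x$ with *precision* $p\ge1$ returns $(f(x),\nabla f(x))$ with an arbitrary error of norm at most $2^{-p}$. Outside the open set above, the gradient returned may be any vector. We write $g_p(x)$ for the gradient returned, and $N(p)$ for the number of calls in a run whose precision exceeds $p$. Other arithmetic is exact and is not counted. Logarithms are to base 2, $[u,v]$ is the inner product, $I_j$ is the $j$th column of the identity $I$, and $C$ denotes various absolute constants.

A *gauge* is a concave, increasing, unbounded function $\mu$ on $[0,\infty)$ with $0\le\mu(a)\le a$. It satisfies $\mu(a/2)\ge\mu(a)/2$ and is Lipschitz with constant 1. We say that $H$ *has gauge $\mu$ with constant $L$* on a set if, for $x,y$ in that set and $a\ge0$,

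$$\|x-y\|\le2^{-a}\quad\text{implies}\quad\|H(x)-H(y)\|\le L\,2^{-\mu(a)}.$$

Hölder continuity with exponent $\nu$ corresponds to $\mu(a)=\nu a$. Every continuous Hessian has some gauge on a compact set, since a piecewise linear gauge can be made to grow as slowly as we please.

Put $F(a)=a+n\mu(a)$. For $0<p<P$, let $r(p,P)$ be the least $r$ for which the $r$-fold iterate $F^r(p)$ is at least $P$, and set

$$T(p,P)=\min\left\{\left\lceil\frac{P-p}{\mu(p)}\right\rceil,\ n\,r(p,P)\right\}.$$

Set $T(p,P)=0$ for $p\ge P$.

The algorithm uses two auxiliary operations. The first is the difference quotient at the current point $x$,

$$D_p(u)=2^{p/2}\|u\|\left(g_p\big(x+2^{-p/2}u/\|u\|\big)-g_p(x)\right),\qquad D_p(0)=0.$$

The second is *descent to level $d$*. Compute $g=g_{d+4}(x)$, and finish if $\|g\|\le2^{-d-1}$. Otherwise, for $\gamma=1,\frac12,\frac14,\dots$, call $x$ and $x-\gamma g$ with precision $2d+7+\log(1/\gamma)$, until the computed decrease in $f$ is at least $\gamma\|g\|^2/4$. Replace $x$ by $x-\gamma g$ and repeat.

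The data of the algorithm are a gauge $\mu$, an integer $a_0$ with $\mu(a_0)\ge32$, and a target $P$, which is a positive integer or $\infty$. Put $b^*=\max\{a_0,F^{-1}(P)\}$. Descend from $x^0$ to level $a_0$, set $a=a_0$, and repeat the following *pass*. The integer $a$ is called the *level*.

1. If $a\ge P-2$, stop. If this is the first pass, or if $a\ge F(b)$, set $b=\min\{a,b^*\}$ and form the matrix $Q$ with columns $D_b(I_j)$.

2. Set
$$q=\lfloor\mu(a)/16\rfloor,\qquad s=\min\{a+2q,P\},\qquad a'=\min\{a+q,P-2\},\qquad g=g_s(x).$$
If $\|g\|+2^{-s}\le2^{-a'}$, replace $a$ by $a'$ and end the pass.

3. Define $p_j$ by $\mu(p_j)=2^j\mu(b)$, and let $J\ge0$ be the largest index with $p_J\le a$. Define recursively
$$\Phi_0(w)=Q^{-1}w,\qquad\Phi_j(w)=u+\Phi_{j-1}\big(w-D_{p_j}(u)\big),\ \text{ where }u=\Phi_{j-1}(w).$$
Set $y=x-\Phi_J(g)$, or $y=x$ if $Q$ is singular.

4. Call $y$ and $x^0$ with precision $s$. Let $a^+$ be the largest integer not exceeding $a'$ with $\|g_s(y)\|+2^{-s}\le2^{-a^+}$.

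   (a) If $a^+>a$ and the computed value of $f(x^0)-f(y)$ is at least $2^{1-s}$, replace $(x,a)$ by $(y,a^+)$.

   (b) Otherwise descend from $x$ to level $a+1$, and replace $a$ by $a+1$.

Let $x^1,x^2,\dots$ be the values of $x$ after the successive executions of step 4.

**Theorem 1.** *Let $f$ satisfy the assumptions above. If $P=\infty$, then for every choice of $\mu$ and $a_0$ and all admissible errors, either $x$ becomes and remains equal to $z$, or:*

*1) $x^k\to z$;*

*2) from some point on, step 4 always accepts the full step, by (a);*

*3) $\|x^{k+1}-z\|/\|x^k-z\|\to0$.*

*If $P<\infty$, the algorithm stops at a point of $S$ with $\|\nabla f(x)\|\le2^{2-P}$. Moreover:*

*4) if $H$ has gauge $\nu\mu$ near $z$ for some $\nu\in(0,1]$, there is a number $p_f$, independent of $P$ and of the errors, such that*

$$N(p)\le\frac C\nu\,T(p,P)\qquad\text{for all }p\ge p_f.$$

The algorithm is told neither $\nu$ nor $L$. Thus the single choice $\mu(a)=a$ serves for all Hölder continuous Hessians.

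For the converse, let $\mathcal F$ be the class of $f\in C^2(E_n)$ such that $\|H-I\|\le\frac14$ everywhere, $H$ has gauge $\mu$ with constant 1, and $\|z\|\le\frac14$. A *method* chooses its calls, their precisions and its output as measurable functions of the earlier answers and a random seed.

**Theorem 2.** *Suppose that $\kappa\ge1$ and that $\log a\le\kappa\mu(a)$ for all $a\ge1$. There is a probability distribution on functions in $\mathcal F$ and admissible errors, depending only on $n$ and $\mu$, with the following property. If a method outputs a point with $\|\nabla f\|\le2^{-P-10}$ with probability at least $\frac12$, then*

$$\mathbb E\,N(p)\ge\frac{T(p,P)}{C\kappa}\qquad\text{for every $p$ with }\mu(p)\ge\log(2n).$$

**Corollary.** *Let $\mu$ be as in Theorem 2. Take $\|x^0\|=1$ and $\mu(a_0)\ge C_0\log(2n)$, where $C_0$ is a sufficiently large absolute constant. Let a call with precision $p$ cost $c(p)$, where $c$ is nondecreasing, left-continuous, and zero for $p\le3a_0$. Put*

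$$W=\int_{[3a_0,P)}T(p,P)\,dc(p).$$

*On every $f\in\mathcal F$, the algorithm, which is not told $c$, attains $\|\nabla f\|\le2^{2-P}$ at cost at most $CW$. Any method which attains $\|\nabla f\|\le2^{-P-10}$ with probability at least $\frac12$, for every $f\in\mathcal F$ and all admissible errors, has worst-case expected cost at least $W/(C\kappa)$.*

Three lemmas are needed for Theorem 1.

**Lemma 1.** Descent from a point of $S$ to a level $d\ge1$ ends at a point of $S$ with $\|\nabla f\|\le2^{-d}$. Its number of calls is bounded in terms of $f$, $S$ and $d$. Their precision is at most $2d+c_f$, where $c_f$ does not depend on $d$.

**Proof.** If the routine does not finish at $x$, then $\|g\|>2^{-d-1}$. Hence $\|g-\nabla f(x)\|\le\|g\|/8$, and each computed decrease is in error by at most $\gamma\|g\|^2/16$. Let $M$ bound $\|H\|$ on a compact neighborhood of $S$. Since $g$ is bounded, for all $\gamma$ below a fixed positive number we have

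$$f(x)-f(x-\gamma g)\ge\gamma\left(\tfrac78-\tfrac12M\gamma\right)\|g\|^2\ge\tfrac5{16}\gamma\|g\|^2.$$

The accepted $\gamma$ is therefore at least some fixed $\gamma_f>0$. Each step lowers $f$ by at least $\frac3{16}\gamma_f4^{-d-1}$, and $f$ is bounded below. The assertions follow. ∎

**Lemma 2.** Let $H$ be a symmetric matrix with $H\ge\omega I$, $\omega>0$. Suppose that $\|Q-H\|\le\omega\varepsilon_0/2$, and that every evaluation of $D_{p_j}$ satisfies $\|D_{p_j}(u)-Hu\|\le\omega\eta_j\|u\|$. If $\varepsilon_0,\dots,\varepsilon_J\le1$ and $\varepsilon_j\ge\varepsilon_{j-1}^2+4\eta_j$ for $j\ge1$, then $Q$ is nonsingular and

$$\|w-H\Phi_j(w)\|\le\varepsilon_j\|w\|\qquad(0\le j\le J).$$

**Proof.** We have $\|Qu\|\ge\omega\|u\|/2$ and $w-HQ^{-1}w=(Q-H)Q^{-1}w$. This settles $j=0$.

For $j\ge1$, put $u=\Phi_{j-1}(w)$, $e=D_{p_j}(u)-Hu$ and $w'=w-Hu-e$. By induction $\omega\|u\|\le\|Hu\|\le2\|w\|$. Thus $\|e\|\le2\eta_j\|w\|$ and $\|w'\|\le(\varepsilon_{j-1}+2\eta_j)\|w\|$. Now

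$$w-H\Phi_j(w)=\big(w'-H\Phi_{j-1}(w')\big)+e,$$

and the norm of the right side is at most $(\varepsilon_{j-1}^2+4\eta_j)\|w\|$. ∎

By Lemma 1 and the tests in steps 2 and 4, every pass which does not stop raises the level by at least 1. After step 1 of such a pass,

$$x\in S,\qquad\|\nabla f(x)\|\le2^{-a},\qquad a_0\le b\le a<F(b).\tag{1}$$

For the last inequality when $b=b^*$, note that $F(b^*)\ge P$.

Fix a closed ball $U$ centered at $z$ on which $H\ge\omega I$, $\omega>0$, and $\max_Uf<f(x^0)$. Define

$$\eta(p)=\omega^{-1}\Big(2^{1-p/2}+\sup\big\{\|H(x')-H(x'')\|:\ x',x''\in U,\ \|x'-x''\|\le2^{-p/2}\big\}\Big).$$

This function decreases to 0.

**Lemma 3.** There is a number $a_f$, independent of $a_0$, $P$ and the errors, with the following property. Suppose a pass reaches step 3 with $b\ge a_f$, and let $\varepsilon_0,\dots,\varepsilon_J\le1$ satisfy

$$\varepsilon_0\ge4\sqrt n\,\eta(b),\qquad\varepsilon_j\ge\varepsilon_{j-1}^2+4\eta(p_j)\quad(j\ge1).\tag{2}$$

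Then $y\in U$, the test on function values in 4(a) is passed, and

$$\|\nabla f(y)\|\le2^{-s}+2\varepsilon_J\|g\|.\tag{3}$$

**Proof.** Choose $a_f$ so that the following hold for all $b\ge a_f$.

- Every point of $S$ with $\|\nabla f\|\le2^{-b}$ lies in $U$, and hence within $2^{-b}/\omega$ of $z$. This is possible by compactness.
- $U$ contains the ball of radius $2^{1-b/2}$ about $z$.
- $2^{2-b}/\omega\le2^{-b/2}$ and $2^{2-b}\le f(x^0)-\max_Uf$.

The first condition applies to $x$ and to the point where $Q$ was formed. These two points are therefore at most $2^{-b/2}$ apart, and the quotients at both use only points of $U$. Integrating the Hessian along a segment and adding the errors of the two calls gives

$$\|D_p(u)-H(x)u\|\le\omega\eta(p)\|u\|\qquad(p\ge b).$$

The same estimate at the point where $Q$ was formed gives $\|Q-H(x)\|\le(\sqrt n+1)\omega\eta(b)\le\omega\varepsilon_0/2$.

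Put $\phi=\Phi_J(g)$. Lemma 2 gives $\|g-H(x)\phi\|\le\varepsilon_J\|g\|$. Since $\|g\|\le2^{1-a}$, we get $\|\phi\|\le2\|g\|/\omega\le2^{-a/2}$. Hence $y\in U$, and the test on function values is passed because $s\ge b$. Finally,

$$\|\nabla f(y)-\nabla f(x)+H(x)\phi\|\le\omega\eta(a)\|\phi\|\le2\eta(p_J)\|g\|\le\varepsilon_J\|g\|.$$

Together with $\|\nabla f(x)-g\|\le2^{-s}$, these estimates give (3). ∎

### Proof of Theorem 1

The level rises in each pass, so (1) gives the assertion about stopping when $P<\infty$.

Let $P=\infty$. By (1), the numbers $a$, $b$ and $q$ tend to infinity, and $\nabla f(x)\to0$. Compactness gives $x\to z$. If step 4 is executed only finitely often, then $x$ is eventually constant and equals $z$. Otherwise we have 1).

In a pass which reaches step 3, the test in step 2 has failed, so $2^{-s}\le\|g\|/(2^q-1)$. In particular $\|g\|/\|\nabla f(x)\|\to1$. For large $b$, the constant sequence $\varepsilon_j=8\sqrt n\,\eta(b)\le\frac12$ satisfies (2). By (3),

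$$\|\nabla f(y)\|=o(\|\nabla f(x)\|).$$

It follows that $\|g_s(y)\|+2^{-s}=o(2^{-a})$, so eventually $a^+>a$. With Lemma 3 this proves 2). On $U$, the quantities $\|\nabla f(x)\|$ and $\|x-z\|$ are bounded by constant multiples of each other, which proves 3).

We turn to 4).

*The gain in one pass.* Take $U$ so small that $H$ has gauge $\nu\mu$ there, with constant $L$. Then

$$\eta(p)\le\omega^{-1}(L+2)\,2^{-\nu\mu(p)/2}.$$

Put $\theta_j=2^{-\nu\mu(p_j)/4}$, so that $\theta_j=\theta_{j-1}^2$. Enlarge $a_f$ until

$$128\sqrt n\,(L+2)\,2^{-\nu\mu(a_f)/4}\le\omega,\qquad\nu\mu(a_f)\ge32,\qquad a_f\ge c_f+2.\tag{4}$$

If $b\ge a_f$, then $\eta(p_j)\le\theta_j/(128\sqrt n)$, and so $\varepsilon_j=\theta_j/16$ satisfies (2). The maximality of $J$ gives $\mu(p_J)>\mu(a)/2$, whence $\theta_J\le2^{-2\nu q}$. Since $s\ge a'+2$, (3) yields

$$\|g_s(y)\|+2^{-s}\le\tfrac34\,2^{-a'}+\tfrac14\,2^{-a-2\nu q}.$$

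Thus $a^+\ge\min\{a',a+\lfloor2\nu q\rfloor\}$. Here $q\ge\mu(a)/32$ and $\nu q\ge1$. Whether it ends in step 2 or in step 4, a pass with $b\ge a_f$ therefore makes no descent, and

$$\text{it reaches level }P-2\text{ or raises the level by at least }\nu\mu(a)/32.\tag{5}$$

Put $a_1=a_0$ if $a_0\ge a_f$, and $a_1=F(a_f)$ otherwise. By (1), every pass of level at least $a_1$ has $b\ge a_f$. Set $p_f=3a_1$. By Lemma 1, no descent uses a precision above $p_f$. No other call has precision above $P$. We may therefore assume $p_f\le p<P$. Write $r=r(p,P)$.

*The calls in one pass.* Say that a pass is *late* if it does not stop and its level satisfies $a>p-\mu(p)/8$. Apart from descents, a pass uses precision at most $a+\mu(a)/8$, so only late passes contribute to $N(p)$. A late pass has $a\ge a_1$ and $\mu(a)\ge\mu(p)/2$.

Step 3 evaluates $2^{J-j}$ quotients with precision $p_j$, for $1\le j\le J$. If $i\ge1$ is the first index with $p_i>p$, the number of quotients above precision $p$ is less than $2^{J-i+1}=2\mu(p_J)/\mu(p_i)$. So the number of calls above $p$ in steps 2–4 of a late pass is at most

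$$3+\frac{4\mu(a)}{\mu(\max\{p,b\})}\le\frac{10\mu(a)}{\mu(\max\{p,b\})}.\tag{6}$$

*The first sum.* Applying (5) to all late passes but the last, we find that the sum of $\mu(a)$ over the late passes is at most

$$\frac{32}\nu\big(P-p+\mu(p)\big)+\mu(P)\le\frac{33}\nu\big(P-p+\mu(p)\big).$$

By (6), steps 2–4 contribute at most $(660/\nu)\lceil(P-p)/\mu(p)\rceil$ to $N(p)$.

*The second sum.* Call the passes which share one matrix $Q$ a *stage*. Their levels lie in $[b,F(b))$. By (5), the sum of $\mu(a)$ over the late passes of one stage is at most

$$\frac{32}\nu\,n\mu(b)+\mu(F(b))\le\frac{34}\nu\,n\mu(b).$$

By (6), steps 2–4 of one stage contribute at most $340n/\nu$.

A stage with $b=b^*$ is the last. Hence, if a stage begins at level $a$, its successor begins at a level at least $F(a)$. Also $F(a)>p$ when $a>p-\mu(p)/8$. Among the stages containing late passes, at most two therefore begin at a level not exceeding $p$, and at most $r$ begin above $p$. There are at most $3r$ in all. Combining the two sums, steps 2–4 contribute at most $(1020/\nu)T(p,P)$.

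*The matrices.* Step 1 contributes at most $2n\cdot3r$ calls, and it contributes only if $b^*>p$. Since $p>a_0$, this requires $F(p)<P$, that is, $r\ge2$. In that case

$$P-p>F^{r-1}(p)-p\ge(r-1)n\mu(p),$$

so $T(p,P)\ge nr/2$. Step 1 thus contributes at most $12\,T(p,P)$, and 4) is proved. ∎

### Proof of Theorem 2

We construct a random function with independent parts at all scales. A call of low precision sees only the coarse parts. Calls of high precision will be shown to approach $z$ at a limited rate.

*The function.* For $m\ge1$, put $R=2^{-m}$ and $\Lambda=2nm$. Take the $n+1$ grids of side $R$ with vertices at

$$R\Big(\mathbb Z^n+\tfrac i{n+1}(1,\dots,1)\Big),\qquad0\le i\le n.$$

Their open cubes which meet the unit ball are the *cubes of scale $m$*. There are at most $2^{n(m+3)}$ of them, and a point lies in at most $n+1$. Each coordinate of a point is at distance less than $R/(2n+2)$ from the corresponding walls of at most one grid. Hence every point of the unit ball is *deep* in some cube, meaning that it lies in the cube at distance at least $R/(4n)$ from the boundary.

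Let $\chi$ be smooth, supported in $(0,1)^n$, and equal to 1 on $[\frac1{8n},1-\frac1{8n}]^n$. Taking a product of functions of one variable, we may suppose that its derivatives through order three have norms at most $(2n)^C$. To each cube of scale $m$, with lowest corner $y$, and each monomial $\xi^\beta$ of degree at most 2, attach the basis function

$$\Lambda^{-C_1}2^{-\mu(m)}R^2\,\xi^\beta\chi(\xi),\qquad\xi=(x-y)/R.$$

Give these functions independent coefficients with density $\frac12e^{-|t|}$. Let $X$ be the family of all coefficients, and let $f_m$ be the resulting sum at scale $m$. With $v$ independent and uniform on $[0,\frac18]$, put

$$f(x)=\tfrac12\|x\|^2+v\sin[I_1,x]+\sum_{m\ge1}f_m(x).$$

Let $G$ be the event that, for every $m$, all coefficients of scale $m$ are at most $20nm$ in absolute value. Its complement has probability at most $\sum_m2^{6nm}e^{-20nm}<0.01$. At most $(n+1)^3$ terms of $f_m$ contribute at any point. So, if the absolute constant $C_1$ is large enough, then on $G$

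$$\|\nabla^if_m\|\le\frac{2^{-\mu(m)}R^{2-i}}{100\,nm^2}\qquad(0\le i\le3).\tag{7}$$

Over a distance $2^{-a}$, the Hessian of $f_m$ then changes by at most

$$\frac{2^{-\mu(m)}\min\{1,2^{m-a}\}}{50m^2}\le\frac{2^{-\mu(a)}}{50m^2}.$$

Summing over $m$ shows that $H$ has gauge $\mu$ with constant 1. Also $\|H-I\|\le\frac14$ and $\|\nabla f(0)\|\le\frac3{16}$. Thus $f\in\mathcal F$ on $G$.

*The errors.* For a call with precision $p'$, put $k=\lceil p'\rceil$. Omit from $f$ all scales above $k$, and round $v$ down to a multiple of $2^{-k-1}$. Return the value and gradient of the resulting function, plus independent noise uniform in the ball of radius $2^{-p'}/4$ in $E_{n+1}$. By (7), this answer is admissible on $G$.

The distribution of the theorem is this one, conditioned on $G$. Until the last step we compute with the unconditioned distribution.

*The rate of approach.* Fix $p<P$ with $\mu(p)\ge\log(2n)$. Then $p\ge1$, and $\log(2na)\le2\kappa\mu(a)$ for $a\ge p$. Let $K=\lceil C_2\kappa\rceil$, with $C_2$ a large absolute constant. Define

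$$b_0=p,\qquad b_{j+1}=b_j+Kn\mu(b_j),$$

$$B_t=b_j+(t-jn)K\mu(b_j)\qquad\big(jn\le t\le(j+1)n\big).$$

Let $x_1,x_2,\dots$ be the points called with precision above $p$, followed by the output. Let $\ell_t$ be an affine function with $\|\nabla\ell_t\|=1$ which vanishes at the points $x_i$ with $\max\{1,t-n+1\}\le i\le t$. There are at most $n$ such points, so $\ell_t$ exists, and we choose it by a fixed measurable rule. Put $\ell_0\equiv1$. We claim that, on $G$ and outside an event of probability at most $0.01$,

$$|\ell_t(z)|\ge2^{-B_t}\quad\text{for every $t$ for which $x_t$ exists.}\tag{8}$$

Note that (8) implies $\|x_t-z\|\ge2^{-B_t}$.

Fix $t$ with $jn<t\le(j+1)n$. Put $b=b_j$ and $m=\lceil b+\log n\rceil+1$. Then $m>\lceil p\rceil$, the cubes of scale $m$ have diameter less than $2^{-b}$, and $R\ge2^{-b}/(4n)$. Since $b\ge j+1$, we have $t\le\Lambda$. Since $m-b\le2\log(2nb)$ and $\Lambda\le(2nb)^3$,

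$$m-b,\quad\mu(m)\quad\text{and}\quad\log\Lambda\quad\text{are each at most }6\kappa\mu(b).\tag{9}$$

In particular $2^{-B_t}\le R$ when $C_2\ge6$.

Condition on the seed, on $v$, on the coefficients of scales at most $\lceil p\rceil$, and on the noise for calls of precision at most $p$, which we draw from a separate sequence. Such calls now reveal nothing further. Condition also on the answers at $x_1,\dots,x_{t-1}$. These data determine whether $x_t$ exists and, if it does, they determine $\ell_0,\dots,\ell_t$.

Let $\pi$ be the conditional law of $X$. By Bayes' formula, it is the original law of the remaining coefficients multiplied by a likelihood. The likelihood depends only on the values and gradients of the individual $f_k$ at $x_1,\dots,x_{t-1}$.

Suppose that $\psi$ is a combination of basis functions of scale $m$, whose coefficient vector $\Delta$ has $\|\Delta\|_1\le1$. Suppose also that $\psi$ and $\nabla\psi$ vanish at $x_1,\dots,x_{t-1}$. For $|\tau|\le1$, translation by $\tau\Delta$ preserves the likelihood and changes the density of the coefficients by a factor of at most $e$. Hence, for every measurable set $E$,

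$$\pi(E+\tau\Delta)\ge e^{-1}\pi(E)\qquad(|\tau|\le1).\tag{10}$$

For a cube of scale $m$ with corner $y$, let $E_y$ be the set of $X\in G$ for which $z$ is deep in that cube and (8) first fails at $t$. If $E_y$ is not empty, put

$$\psi=\lambda\,\ell_{t-1}\ell_t\,\chi(\xi),\qquad\lambda=\Lambda^{-C_1-2}\,2^{-\mu(m)}\frac R{R+|\ell_{t-1}(y)|}\le1.$$

We check the conditions for (10). Since $E_y$ is not empty, $|\ell_t(y)|\le(1+\sqrt n)R$. Thus $\lambda\ell_{t-1}\ell_t$ equals $\Lambda^{-C_1-2}2^{-\mu(m)}R^2$ times a polynomial in $\xi$ of degree at most 2, whose coefficients have absolute sum at most $\sqrt n(1+2\sqrt n)\le\Lambda^2$. Therefore $\|\Delta\|_1\le1$, and $\psi$ obeys the bounds (7).

For $t-n<i<t$, both affine factors vanish at $x_i$. For $i\le t-n$ and $X\in E_y$, we have $\|x_i-z\|\ge2^{-B_i}\ge2^{-b}$, so $x_i$ lies outside the cube. Thus $\psi$ and $\nabla\psi$ vanish at all the earlier points, and (10) applies.

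Let $X\in E_y$ and $|\tau|\le1$. The Hessian of $f+\tau\psi$ lies between $\frac12I$ and $\frac32I$. Its minimizer $z'$ satisfies

$$z'-z=-\tau A\nabla\psi(z),$$

where $A$ is the inverse of the mean of that Hessian on the segment from $z$ to $z'$. Thus $\frac23I\le A\le2I$. By (7), $\|z'-z\|\le R/(50n)$, so $z'$ is still in the cube. Because $z$ is deep,

$$\nabla\psi(z)=\lambda\big(\ell_{t-1}(z)\nabla\ell_t+\ell_t(z)\nabla\ell_{t-1}\big).$$

Taking the inner product of $z'-z$ with $\nabla\ell_t$ gives

$$|\ell_t(z')|\ge\tfrac23|\tau|\,\lambda\,|\ell_{t-1}(z)|-3|\ell_t(z)|.\tag{11}$$

Put $M=1000nt^2$. Using $|\ell_{t-1}(y)|\le|\ell_{t-1}(z)|+\sqrt nR$ and $B_{t-1}\ge b$, we get

$$\begin{aligned}\lambda|\ell_{t-1}(z)|&\ge\Lambda^{-C_1-2}2^{-\mu(m)}\,\frac{\min\{R,|\ell_{t-1}(z)|\}}{2+\sqrt n}\\&\ge\frac{\Lambda^{-C_1-2}2^{-\mu(m)}}{12n^2}\,2^{-B_{t-1}}\ \ge\ 6M\,2^{-B_t}.\end{aligned}$$

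The last inequality holds for a large absolute $C_2$, by (9), because $n,t\le\Lambda$ and $B_t-B_{t-1}=K\mu(b)$.

By (11), if $1/M\le|\tau|\le1$, then $|\ell_t(z')|\ge2^{-B_t}$, and so $X+\tau\Delta\notin E_y$. The $M$ sets $E_y+i\Delta/M$, $1\le i\le M$, are therefore disjoint. Each consists of functions whose unique minimizer lies in the cube. Since a point lies in at most $n+1$ cubes of scale $m$, (10) gives

$$Me^{-1}\sum_y\pi(E_y)\le n+1.$$

So the probability that $G$ holds and (8) first fails at $t$ is at most $2e/(1000t^2)$. The sum over $t$ is less than $0.01$, which proves the claim.

*At least one call is needed.* Condition instead on everything except the digits of $v$ which are hidden from calls of precision at most $p$. Then $v$ is uniform on an interval of length at least $2^{-p-2}\ge2^{-P-2}$. Whether the method stops with $N(p)=0$ is now determined, and so is its output $x$ in that case.

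On $G$, success requires $\|x\|\le1$. The first component of $\nabla f(x)$ is then an affine function of $v$ with slope $\cos[I_1,x]\ge\frac12$. Success confines $v$ to an interval of length at most $2^{-P-8}$. So the event that $G$ holds, the method succeeds, and $N(p)=0$ has probability at most $1/64$.

*Conclusion.* With probability at least $0.495-0.01-1/64>0.4$, the event $G$ holds, the method succeeds, (8) holds, and $N(p)\ge1$. In that case put $t=N(p)+1$. The output $x_t$ is within $2^{-P}$ of $z$, so $B_t\ge P$.

If $t\le n$, this gives $\lceil(P-p)/\mu(p)\rceil\le Kt$. If $t>n$, note that $b_{j+1}\le F^K(b_j)$, because $\mu$ is increasing. Hence $r(p,P)\le K\lceil t/n\rceil$, and $n\,r(p,P)\le2Kt$.

In both cases $T(p,P)\le4K\,N(p)$. Therefore $\mathbb E\big(N(p)\mid G\big)\ge T(p,P)/(10K)$. ∎

### Proof of Corollary

For $f\in\mathcal F$ and $\|x^0\|=1$, we may take $U$ of radius $\frac14$, $\omega=\frac34$, $L=\nu=1$ and $\gamma_f=\frac12$. Also $f(x^0)-\max_Uf>\frac18$. The conditions in Lemma 3 and in (4) then hold with $a_f=a_0$ if $C_0$ is large. So Theorem 1 holds with $p_f=3a_0$.

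The cost of any run is $\int_{[3a_0,\infty)}N(p)\,dc(p)$. Integrating the bound of Theorem 1 gives the first assertion. The distribution in Theorem 2 does not depend on $p$, so its bound may also be integrated, which gives the second. ∎

### Remarks

1. The calls which part 4) leaves uncounted are bounded in number independently of $P$. Indeed, by (1), a pass of level at least $F(p_f)$ has $b>p_f$, so all its calls are counted. The earlier passes and descents make a bounded number of calls. That number depends on $f$ and $n$, and no optimality is claimed for it. For a Lipschitz Hessian, the threshold $3a_0$ in the Corollary can be taken to be $O(\log 2n)$ bits.

2. Let $P=\infty$ and $\mu(a)=a$, and let $H$ be Hölder continuous with exponent $\nu$. Eventually (3) gives $\|\nabla f(y)\|\le C2^{-\nu q}\|\nabla f(x)\|$, while the test in step 2 gives $\|\nabla f(x)\|\ge2^{-a-q-1}$. The Q-order of $\{x^k\}$ is thus at least $1+\nu/17$ in every dimension. A number of steps depending only on $\nu$ squares the error.

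3. Several devices in the algorithm are borrowed. The difference matrix is that of [1]. Keeping one matrix for many steps goes back to Shamanskii [2], and its efficiency was studied by Brent [3]. Directional quotients are standard in Jacobian-free Newton methods [6]. The recursion $\Phi_j$ adapts Kiełbasiński's binary cascade of iterative refinement for linear systems [7]. In Theorem 2, perturbations hidden from earlier queries are in the tradition of Nemirovski and Yudin [8], and the shifted grids are used as in Chan [9].

4. Earlier work on the price of precision fixes the price in advance. Brent [10] compares zero-finding methods in one variable when the cost behaves like a power of $p$. Van Dessel and Glineur [11] optimize the accuracy schedule of a given method for a given cost. Paing and Jacot [12] give upper and lower bounds for costs exponential in $p$. The contribution here is the function $T$, with its dependence on the dimension and the modulus, its attainment at all precisions above the threshold in a single run, and the matching randomized lower bound.

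## Numerical Comparison

No machine computations are reported, and the constants above have not been optimized. Table 1 comes from the integral $W$ of the Corollary. For a Lipschitz Hessian, $F(a)=(n+1)a$. Hence $T(p,P)$ has order $P/p$ when $P/(n+1)\le p<P$, and order $n\log(P/p)/\log(n+1)$ for smaller $p$.

The middle column refers to a difference Newton scheme of the kind in [1], run with $n+1$ calls at each of the precisions $P,P/2,P/4,\dots$. The entries are orders of magnitude as $P\to\infty$, with constants which may depend on $\alpha$ but not on $n$.

**Table 1.** Cost of $P$ bits for a Lipschitz Hessian.

| Cost of one call | Difference Newton scheme | Present algorithm, and lower bound |
|---|---|---|
| $1$ | $n\log P$ | $n\log P/\log(n+1)$ |
| $p^\alpha$, $0<\alpha<1$ | $nP^\alpha$ | $n^{1-\alpha}P^\alpha$ |
| $p$ | $nP$ | $P\log(n+1)$ |
| $p^\alpha$, $\alpha>1$ | $nP^\alpha$ | $P^\alpha$ |
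| $2^{\alpha p}$, $\alpha>0$ | $n2^{\alpha P}$ | $2^{\alpha P}$ |

The upper bound in the first row is the classical one of [3] and [4], and the last row is in the regime of [12]. A single run of the present algorithm attains the whole last column.

For rougher Hessians, with $\mu(a)=o(a)$, we have $\mu(F(a))/\mu(a)\to1$. For fixed $p$ and $n$ it follows that $T(p,P)\sim\int_p^Pda/\mu(a)$ as $P\to\infty$. The order of the number of gradients is then free of the dimension. For example, if the modulus of continuity of $H$ is $1/\log(1/t)$ for small $t$, then on the order of $P/\log P$ gradients are sufficient and, in the worst case, necessary.

## References

1. Goldstein, A. A. and Price, J. F.: An Effective Algorithm for Minimization. Boeing Scientific Research Laboratories Document D1-82-0566 (1966).

2. Shamanskii, V. E.: A modification of Newton's method. *Ukrainian Math. J.* 19 (1967) pp 118–122.

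3. Brent, R. P.: Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.* 10 (1973) pp 327–344.

4. Polak, E.: A modified secant method for unconstrained minimization. *Math. Programming* 6 (1974) pp 264–280.

5. Griewank, A., Schlenkrich, S. and Walther, A.: A quasi-Newton method with optimal r-order without independence assumption. Matheon preprint (2006).

6. Knoll, D. A. and Keyes, D. E.: Jacobian-free Newton–Krylov methods: a survey of approaches and applications. *J. Comput. Phys.* 193 (2004) pp 357–397.

7. Kiełbasiński, A.: Iterative refinement for linear systems in variable-precision arithmetic. *BIT* 21 (1981) pp 97–103.

8. Nemirovski, A. S. and Yudin, D. B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983).

9. Chan, T. M.: Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20 (1998) pp 359–373.

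10. Brent, R. P.: The complexity of multiple-precision arithmetic. In *The Complexity of Computational Problem Solving*, Univ. of Queensland Press (1976) pp 126–165; arXiv:1004.3608.

11. Van Dessel, G. and Glineur, F.: Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787 (2023).

12. Paing, A. and Jacot, A.: Convex optimization is free when accuracy is expensive. arXiv:2609.35418 (2026).
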